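# Dating explosive GARCH periods: a phase transition from Brownian to normal break dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limit distribution of the quasi maximum likelihood estimators of the dates at which explosive periods of a nearly integrated GARCH(1,1) process begin and end. The ARCH coefficient $\alpha$ tends to zero polynomially, but not faster than $n^{-1/2}$, and the intercept is constant. After a long stationary period, the persistence makes finitely many well separated jumps of order $\delta=O(\alpha)$ and never falls below its initial value. Later regimes may be nonstationary, and all parameters are unknown. The squared innovations and their logarithms have moments of all orders.

The problem changes its nature at $\delta\asymp\alpha^{3/2}$. Below this threshold the dating error has order $\alpha^2/\delta^2$ and the classical Brownian argmax limit. Above it the error has order $\sqrt\alpha/\delta$ and is asymptotically normal. At the threshold the limit is the argmax of an integrated Ornstein–Uhlenbeck process with drift. Intervals of the classical length have limiting coverage zero in the normal phase, whereas likelihood ratio sets with one fixed critical value are valid in all three. For Gaussian innovations the rates are optimal, and the estimator is efficient in the normal phase.

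## 1. Introduction

Once a burst of volatility has been detected, one wants to know when it started, when it ended, and how reliable these dates are. We study this question in the GARCH(1,1) model
$$
X_i=\zeta_i\sigma_i,\qquad \sigma_{i+1}^2=\omega+\alpha X_i^2+\beta\sigma_i^2 ,
$$
where an explosive period is one in which the persistence $\alpha+\beta$ exceeds one.

Richter, Wang and Wu [16] construct a supremum test for such a period. Their preprint proposes the maximizing window as an estimate of the period, but gives no distribution theory for it. It also requires the period to be strictly stationary, and leaves nonstationary alternatives as a conjecture. Estimation in a single nonstationary regime is treated in [8], and sequential detection of such a regime in [10]. For autoregressive price bubbles there is a developed literature on dating, see [15] and [12].

The existing theory of GARCH break dates concerns stable regimes with fixed coefficients. Bardet, Kengne and Wintenberger [3] obtain rates for multiple breaks. Ling [13] obtains the argmax of a two-sided random walk as the limit. For small breaks this is approximated by the argmax of $\mathbb B(u)-|u|/2$, with $\mathbb B$ a two-sided Brownian motion [20]. The usual confidence intervals for break dates rest on this law [2].

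For daily or more frequent returns, however, $\alpha$ is typically small and $\alpha+\beta$ is close to one. This is the nearly integrated setting of [14] and [5]. We show that the classical theory describes only one part of it.

The reason is as follows. Suppose that a jump $\delta$ in persistence is misdated by $l$ periods. This creates an error in the fitted variance, which is then forgotten at rate $\alpha$. If $l\gg1/\alpha$, the evidence against the wrong date comes from the $l$ misclassified observations and is proportional to $l$, as in any change-point problem. If $l\ll1/\alpha$, it comes from the roughly $1/\alpha$ observations *after* both dates, each of which has a relative variance error of order $\delta l$. The evidence is then quadratic in $l$, and the date behaves like a regular parameter.

Under Assumption 3.1, which makes the conditions in the abstract precise, we obtain the following picture. Here $\nu=\operatorname{Var}(\zeta_0^2)$, and $\alpha$ is the ARCH coefficient after the break.

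| Size of the jump | Scale of the dating error | Limit law |
|---|---|---|
| $\delta\ll\alpha^{3/2}$ | $\nu\alpha^2/\delta^2$ | Brownian argmax |
| $\delta\asymp\alpha^{3/2}$ | of order $1/\alpha$ | integrated Ornstein–Uhlenbeck argmax |
| $\alpha^{3/2}\ll\delta\lesssim\alpha$ | $\sqrt{2\nu\alpha}/\delta$ | standard normal |

These results hold for the global quasi maximum likelihood estimator (QMLE), with an unknown but bounded number of breaks and no trimming of the dates. They yield confidence sets that are valid without knowing the phase. The variance recursion has to be carried through the breaks. If each regime's parameters are instead applied to the whole past, as in the window likelihoods of [3] and [16], then for $\alpha^{3/2}\ll\delta\le n^{-\varepsilon}\alpha$ the estimated date is late by $(\log2)/\alpha$, even with known parameters.

Normal limits for change locations are known when the change is continuous or is observed after smoothing: see [9] for two-phase regression and [6] for inverse regression. Amiri and Dachian [1] find a passage from regular to change-point behavior for a Poisson intensity with a shrinking transition interval. In our model the parameters jump, and the smoothing is done by the unknown random volatility recursion itself. To our knowledge the resulting limit theory is new. The main technical step is to separate the dates from the other parameters when the volatility may explode and the fitted recursion contracts at a vanishing rate.

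We use the following notation. The constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$. For a sequence $y$, $\|y\|$ is its Euclidean norm and $\|y\|_I$ is the norm of its restriction to $I$. Intervals of time indices consist of integers. The standard normal distribution function is $\Phi$. Predictability refers to the filtration generated by $(\zeta_i)$.

Section 2 describes the model and the procedure, and Section 3 states the results. Section 4 concludes. All proofs are in Section 5.

## 2. A dating procedure for GARCH(1,1)

We observe $X_1,\dots,X_n$ from
$$
X_i=\zeta_i\sigma_i,\qquad \sigma_{i+1}^2=\omega+\alpha(i)X_i^2+\beta(i)\sigma_i^2 .
$$
There are dates $0=k_0<k_1<\dots<k_J<k_{J+1}=n$ such that
$$
(\alpha(i),\beta(i))=(\alpha_j,\beta_j)\qquad\text{for } k_j<i\le k_{j+1}.
$$
Thus the subscript $j$ labels a regime and not a lag. Regime $0$ also governs all $i\le0$, and up to time $k_1$ the process is its stationary solution. Put
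$$
\rho_j=\alpha_j+\beta_j,\qquad \delta_j=\rho_j-\rho_{j-1},\qquad \alpha=\alpha_0,\qquad \ell=\min_{0\le j\le J}(k_{j+1}-k_j).
$$
The shocked model of [16] corresponds to $J=2$ and $(\alpha_2,\beta_2)=(\alpha_0,\beta_0)$.

A *candidate* with $J'$ breaks consists of dates $0=t_0<t_1<\dots<t_{J'}<t_{J'+1}=n$ and a vector
$$
\theta=(h_1,w,a_0,b_0,\dots,a_{J'},b_{J'})\in\Theta_n:=[e^{-n},e^n]^{2J'+4}.
$$
Let $(a(i),b(i))=(a_j,b_j)$ for $t_j<i\le t_{j+1}$. The fitted variances and the criterion are
$$
h_{i+1}=w+a(i)X_i^2+b(i)h_i,\qquad L_n(\theta,t)=\sum_{i=1}^n\Big(\frac{X_i^2}{h_i}+\log h_i\Big).
$$
The true candidate is denoted by $(\theta^*,k)$. It has $h_1=\sigma_1^2$.

The procedure has three steps.

**Step 1.** Fix an upper bound $\bar J\ge J$ and a small $\chi>0$. Let $\hat J$ minimize $\min_{\theta,t}L_n(\theta,t)+J'n^{\chi}$ over $0\le J'\le\bar J$. If $J$ is known, put $\hat J=J$.

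**Step 2.** Let $(\hat\theta,\hat k)$ minimize $L_n$ over all candidates with $\hat J$ breaks. With the fitted variances $\hat h_i$, put $\hat\nu=n^{-1}\sum_i(X_i^2/\hat h_i-1)^2$.

**Step 3.** For the $j$th date and a level $p\in(0,1)$, report
$$
\mathcal C_j=\{s:\ LR_j(s)\le\log(2/p)\},\qquad LR_j(s)=\frac1{\hat\nu}\Big\{\min_{\theta,\,t:\,t_j=s}L_n(\theta,t)-L_n(\hat\theta,\hat k)\Big\}.
$$

## 3. Asymptotic theory for the dates

The law of $\zeta_0$ and the constants $J\ge1$, $\bar J$, $K\ge1$ and $\varepsilon\in(0,1/2)$ are fixed. The parameters and dates may depend on $n$.

**Assumption 3.1.**

- **(A1)** The $\zeta_i$ are i.i.d. with $\mathbb E\zeta_0=0$, $\mathbb E\zeta_0^2=1$ and $\nu:=\operatorname{Var}(\zeta_0^2)>0$. Both $\zeta_0^2$ and $\log\zeta_0^2$ have moments of all orders.
- **(A2)** We have $n^{-1/2}/K\le\alpha\le n^{-\varepsilon}$, $\ 0\le1-\rho_0\le n^{-\varepsilon}\alpha$ and $|\log\omega|\le K\log n$. For all $j$, $\alpha_j\ge\alpha/K$ and $\rho_j\ge\rho_0$.
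- **(A3)** For some $0<\delta\le K\alpha$ and all $j\ge1$, we have $\delta\le|\delta_j|\le K\delta$ and $|\alpha_j-\alpha_{j-1}|\le K\delta$.
- **(A4)** We have $k_1\ge n/K$ and $\ell\ge n^\varepsilon\max(1/\alpha,\ \alpha^2/\delta^2)$.

Condition (A4) asks that each regime be longer, by a small power of $n$, than the memory of the recursion and the dating error. Regimes after the first may have length $o(n)$. They need not be stationary. Indeed the Lyapunov exponent is $\mathbb E\log(\alpha_j\zeta_0^2+\beta_j)=\rho_j-1+O(\alpha^2)$, which is positive when $\rho_j-1\gg\alpha^2$.

### 3.1 The QMLE and its consistency

**Theorem 3.2 (Consistency).** Let Assumption 3.1 hold. There is a numerical constant $c_0>0$ such that, for $0<\chi\le c_0\varepsilon$,
$$
\mathbb P(\hat J=J)\to1,\qquad \hat k_j-k_j=O_p\Big(\frac{\alpha^2}{\delta^2}+\frac{\sqrt\alpha}{\delta}\Big),\quad j=1,\dots,J .
$$

From now on, either $J$ is known or $\chi$ is chosen in this range.

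### 3.2 Limiting distribution

Let $V(y)=y-1+e^{-y}$ for $y\ge0$. Define the strength $\lambda_j$ and the time scale $d_j>0$ of the $j$th break by
$$
\lambda_j=\frac{\delta_j^2}{\nu\alpha_j^3},\qquad \lambda_jV(\alpha_jd_j)=1 .
$$
For $0<\lambda<\infty$ let $y_\lambda$ solve $\lambda V(y_\lambda)=1$, and put
$$
\Gamma_\lambda(u)=\lambda V(y_\lambda|u|),\qquad \Gamma_0(u)=|u|,\qquad\Gamma_\infty(u)=u^2 .
$$
This family is continuous in $\lambda\in[0,\infty]$. Let $G_\lambda$ be the continuous centered Gaussian process on $\mathbb R$ with $G_\lambda(0)=0$ and $\operatorname{Var}(G_\lambda(u)-G_\lambda(u'))=\Gamma_\lambda(u-u')$. Set
$$
Z_\lambda(u)=G_\lambda(u)-\tfrac12\Gamma_\lambda(u).
$$
Then $G_0$ is a two-sided Brownian motion, and $G_\infty(u)=uN$ with $N$ standard normal. In between, $G_\lambda(u)=\sqrt{\lambda/2}\int_0^{y_\lambda u}O_s\,ds$, where $O$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s|}$.

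**Theorem 3.3 (Asymptotic distribution of the dates).** Let Assumption 3.1 hold, and let $\lambda_j\to\lambda_j^*\in[0,\infty]$ for each $j$. Then, jointly in $j$ and with independent limits,
$$
\frac{\hat k_j-k_j}{d_j}\overset{d}{\to}\operatorname*{argmax}_{u\in\mathbb R}Z_{\lambda_j^*}(u).
$$
In particular,
$$
\frac{\delta_j^2}{\nu\alpha_j^2}(\hat k_j-k_j)\overset{d}{\to}\operatorname*{argmax}_u\{\mathbb B(u)-|u|/2\}\qquad\text{if }\ \delta/\alpha^{3/2}\to0,
$$
$$
\frac{|\delta_j|}{\sqrt{2\nu\alpha_j}}(\hat k_j-k_j)\overset{d}{\to}N(0,1)\qquad\text{if }\ \delta/\alpha^{3/2}\to\infty .
$$

**Example 3.4.** Take the diffusion scaling of [14], that is, $\alpha\asymp n^{-1/2}$ and $0\le1-\rho_0=O(1/n)$. Let all regimes have length of order $n$, and let $\delta=n^{-b}$ with $1/2\le b<1$. For $b>3/4$ the dating error has order $n^{2b-1}$ and the Brownian argmax limit. For $b<3/4$ it has order $n^{b-1/4}$ and is asymptotically normal.

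The threshold is small in numerical terms. With Gaussian innovations and $\alpha_j=0.05$, one has $\lambda_j=1$ at $\delta_j\approx0.016$. A change of persistence from $0.99$ to $1.05$ gives $\lambda_j=14.4$.

### 3.3 Confidence sets

Inverting a likelihood ratio to locate a break goes back at least to Siegmund [17]; see also [7]. In our setting the limit of the statistic depends on the phase, but its tail has a bound that does not.

**Theorem 3.5 (Confidence sets).** Let Assumption 3.1 hold.

1. If $\lambda_j\to\lambda\in[0,\infty]$, then $LR_j(k_j)\overset{d}{\to}\sup_uZ_\lambda(u)$. For $\lambda=\infty$, twice this limit is chi-squared with one degree of freedom.
2. Whether or not $\lambda_j$ converges,
$$
\liminf_{n\to\infty}\mathbb P(k_j\in\mathcal C_j)\ge1-p,\qquad\max_{s\in\mathcal C_j}|s-k_j|=O_p(d_j).
$$
If $\lambda_j\to0$, the coverage converges to $1-p+p^2/4$.
3. If $\lambda_j\to\infty$, every interval centered at $\hat k_j$ with length $O_p(\alpha^2/\delta^2)$ has coverage tending to zero.

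The parameter sequence in part 2 is arbitrary. Hence the coverage bound is uniform over all parameters and dates that satisfy Assumption 3.1 with given constants and innovation law. Part 3 covers intervals obtained from the Brownian argmax formula.

### 3.4 Optimality and comparison with window likelihoods

Write $\mathbb P_s$ for the model in which $k_j$ is replaced by $s$.

**Theorem 3.6 (Lower bounds).** Let Assumption 3.1 hold with Gaussian innovations. Let $\check k$ be any estimator of the $j$th date. It may use $\theta^*$ and the other dates. For every $u\ge1$,
$$
\liminf_{n\to\infty}\ \max_{|s-k_j|\le3ud_j}\mathbb P_s(|\check k-s|\ge ud_j)\ge\Phi(-u).
$$
If $\lambda_j\to\infty$, then for every $u>0$,
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\ \max_{|s-k_j|\le Rd_j}\mathbb P_s(|\check k-s|>ud_j)\ge2\Phi(-u).
$$

So the rate $d_j$ is optimal in every phase, and the normal limit in Theorem 3.3 matches the efficiency bound.

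We finally consider likelihoods that are computed window by window. Let $h_i^{(j)}$ follow the recursion with the true values $(\omega,\alpha_j,\beta_j)$ at *all* times, starting from $\sigma_1^2$. Let $\tilde k_j$ minimize
$$
\sum_{i\le s}\Big(\frac{X_i^2}{h_i^{(j-1)}}+\log h_i^{(j-1)}\Big)+\sum_{i>s}\Big(\frac{X_i^2}{h_i^{(j)}}+\log h_i^{(j)}\Big)\qquad\text{over }|s-k_j|\le\ell/2 .
$$

**Theorem 3.7 (A delay of one half-life).** Let Assumption 3.1 hold with $\delta\le n^{-\varepsilon}\alpha$ and $\lambda_j\to\infty$. Then
$$
\alpha_j(\tilde k_j-k_j)\overset{p}{\to}\log2 .
$$
In particular $(\tilde k_j-k_j)/d_j\overset{p}{\to}\infty$.

## 4. Conclusion

In the nearly integrated model of Assumption 3.1, the single number $\delta_j^2/(\nu\alpha_j^3)$ determines whether the date of an explosive period behaves like a classical change point or like a regular parameter. The same estimator and the same confidence sets work in both cases and in between. The results are asymptotic, and we have not studied their accuracy in finite samples. Higher orders, breaks in the intercept and innovations with few moments are not covered.

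## 5. Technical proofs and lemmata

Assumption 3.1 holds throughout, and $n$ is large.

### 5.1 Conventions and properties of the volatility path

Fix a small $\iota>0$, equal to $\chi/5$ if the penalty is used. Put
$$
\Lambda=n^\iota,\qquad e_n=n^{-\varepsilon/4}.
$$
We write $x\preceq y$, or $x=\tilde O(y)$, if $|x|\le\Lambda^{M}y$ for a numerical exponent $M$ that does not depend on $\iota$. Only finitely many such exponents occur. We take $\iota/\varepsilon$ so small that $\Lambda^Me_n\to0$ for each of them. This determines $c_0$.

Define
$$
g=1-\rho_0,\qquad \bar g=g+\alpha^2,\qquad \phi=\frac{\alpha}{\sqrt\ell}+\sqrt{\frac{\min(\delta,\bar g)}n},
$$
$$
d=\frac{\alpha^2}{\delta^2}+\frac{\sqrt\alpha}\delta,\qquad \ell_0=\min(d,1/\alpha),\qquad\ell_1=\max(d,1/\alpha).
$$
The assumptions give $\alpha_j\asymp\alpha$ and $|1-\beta_j|\le C\alpha$. Since $V(y)\asymp\min(y,y^2)$, we have $d_j\asymp d$. By (A2) and (A4), $n\delta\ge n^{\varepsilon/2}/K$, and hence
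$$
\bar g\le2n^{-\varepsilon}\alpha,\qquad \phi\le Ce_n\min(\delta,\alpha^{3/2}).\tag{1}
$$
Treating the cases $\delta\le\alpha^{3/2}$ and $\delta>\alpha^{3/2}$ separately, we also get
$$
\ell_1\le2\max\Big(\frac1\alpha,\frac{\alpha^2}{\delta^2}\Big),\quad \delta\ell_0\sqrt{\ell_1}\le C,\quad \ell_0\ge\frac c{\sqrt\alpha},\quad \delta\sqrt{\alpha\ell_0}\ge\min(\delta,\alpha^{3/2}).\tag{2}
$$
In particular $\delta\ell_0\le C\sqrt\alpha$ and $d_j\to\infty$.

Let $\xi_i=\zeta_i^2$, $\eta_i=\xi_i-1$ and $\rho(i)=\alpha(i)+\beta(i)$. Put
$$
v_i=\omega/\sigma_i^2,\qquad A_i=\sigma_{i+1}^2/\sigma_i^2=v_i+\rho(i)+\alpha(i)\eta_i .
$$
Let $m=\lfloor1/\alpha\rfloor$ and $T=\lfloor\Lambda^{-10}/\bar g\rfloor$, so that $m\le T=o(n)$. For a sequence $(y_i)$ write $\bar y_i=m^{-1}\sum_{s=i}^{i+m-1}y_s$.

Call an index $i\ge1$ *typical* if $|\bar\eta_{i+m}-\bar\eta_i|\ge\sqrt\alpha/\Lambda$ and, in case $i+T+2m\le k_1$, also
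$$
|\bar v_{i+m}-\bar v_i|\le e_n\alpha\sqrt{\bar g},\qquad|\bar v_{i+T}-\bar v_i|\ge\Lambda^{-8}\alpha\sqrt{\bar g}.\tag{3}
$$

**Lemma 5.1.** With probability tending to one, the following statements hold.

1. We have $\theta^*\in\Theta_n$. For $-n^2\le s\le i\le n+1$, we have $1+\xi_i+|\log\xi_i|\le\Lambda$ and $|\sum_{p=s}^{i-1}\eta_p|\le\Lambda\sqrt{i-s}$.
2. For $1\le s,i\le n$, we have $v_i\preceq\bar g$ and $v_i-v_s\preceq\alpha\sqrt{\bar g}+\min(\delta,\bar g)$.
3. All but $o(n)$ indices in $[1,k_1]$ are typical. So are all but $o(\ell)$ of the indices $i\ge1$ within distance $\ell$ of $\{k_0,\dots,k_J\}$.

*Proof.* Let $Y_i=\beta_0+\alpha\xi_i$. In the stationary regime, $1/v_i=\sum_{l\ge0}Y_{i-1}\cdots Y_{i-l}$. We have $\mathbb EY_0\le1$. The inequality $\sqrt y\le1+(y-1)/2-c\min(1,(y-1)^2)$ and $\nu>0$ give $\mathbb E\sqrt{Y_0}\le1-c\bar g$.

Group the series into blocks of $T_0=\lceil1/\bar g\rceil$ terms. Subadditivity of the square root, independence and Jensen's inequality yield
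$$
\mathbb Ev_i^{-1/2}\le\sum_{l\ge0}(1-c\bar g)^{lT_0}\sqrt{T_0}\le C\bar g^{-1/2},\qquad i\le k_1.\tag{4}
$$
Thus the stationary solution exists, and $v_1,v_{-n^2}\ge n^{-2}$ with probability tending to one. Also $v_i\le1-\min_j\beta_j\le C\alpha$ for all $i$. Hence $\theta^*\in\Theta_n$. The rest of part 1 follows from (A1), Rosenthal's inequality and a union bound. We work on this event.

For part 2, expanding $\log A_p$ gives, for $s<i$,
$$
\log\frac{v_s}{v_i}=\sum_{p=s}^{i-1}\{v_p-(1-\rho(p))\}+\sum_{p=s}^{i-1}\alpha(p)\eta_p+O(\Lambda^2\alpha^2(i-s)).\tag{5}
$$
The middle sum is $O(\Lambda\alpha\sqrt{i-s})$. Put $\varpi=\Lambda^3\alpha\sqrt{\bar g}$ and $\tau=\alpha/\sqrt{\bar g}\le1$. Then $\varpi\ge\Lambda^3\alpha^2$ and $\alpha+\varpi+\Lambda^2\alpha^2/\varpi=o(\tau)$.

Suppose that $v_i>g+2\varpi$ for some $i\in[1,n]$. Let $s\in[-n^2,i)$ be the last index with $v_s\le g+\varpi$. It exists, since otherwise (5) would give $\log(v_{-n^2}/v_i)\ge n$, although this ratio is at most $1/\varpi$. As $1-\rho(p)\le g$, (5) yields
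$$
\log(v_s/v_i)\ge-C\alpha-\varpi+\tfrac12\varpi(i-s)-C\Lambda\alpha\sqrt{i-s}\ge-o(\tau).
$$
But $\log(v_s/v_i)\le-\varpi/(g+2\varpi)\le-\tau/3$, a contradiction.

Next let $g_i=\min_{p<i}(1-\rho(p))$, and suppose that $v_i<g_i-2\varpi$. Let $s\in[-n^2,i)$ be the last index with $v_s\ge g_i-\varpi$. It exists, since otherwise (5) would give $v_{-n^2}\le e^{-n}$. Now (5) yields $\log(v_s/v_i)\le o(\tau)$, whereas $\log(v_s/v_i)\ge\varpi/g_i\ge\tau$. We conclude that
$$
\max(0,g_i-2\varpi)\le v_i\le g+2\varpi .\tag{6}
$$
Since $g_i\ge g-JK\delta$, part 2 follows.

For part 3, note that (6) gives $|v_i-g|\le2\varpi$ on $[1,k_1]$. By (5), over at most $2m$ steps in this range $v$ changes by $\tilde O(\bar g\sqrt\alpha)=\tilde O(e_n^2\alpha\sqrt{\bar g})$. This proves the first bound in (3).

Suppose that $v_i\ge\bar g/\Lambda$ and $|\sum_{p=i}^{i+T-1}\eta_p|\ge\sqrt T/\Lambda$. Then (5) gives
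$$
|\log(v_i/v_{i+T})|\ge\alpha\sqrt T/\Lambda-3T\varpi\ge\alpha\sqrt T/(2\Lambda).
$$
Hence $|v_{i+T}-v_i|\ge c\Lambda^{-7}\alpha\sqrt{\bar g}$, and the second bound in (3) follows. By (4) and the central limit theorem, the probability that $i$ is not typical therefore tends to zero, uniformly in $i$. Markov's inequality completes the proof. ∎

### 5.2 Proofs for the asymptotic theory

We state four lemmata, which are proved in Section 5.3, and deduce the theorems from them. For a candidate $(\theta,t)$ define
$$
r_i=\frac{h_i}{\sigma_i^2}-1,\qquad \mathcal E=\sum_{i=1}^n\min(1,r_i^2),\qquad q=\frac w\omega-1 .
$$

**Lemma 5.2 (Global bound).** With probability tending to one, every candidate with at most $\bar J$ breaks satisfies
$$
L_n(\theta,t)-L_n(\theta^*,k)\ge c\,\mathcal E-C\Lambda^4 .
$$

**Lemma 5.3 (Localization).** With probability tending to one, every candidate with $J'\le J$ and $\mathcal E\le\Lambda^6$ has $J'=J$ and $\max_i|r_i|\le1/2$. Moreover, for all $j$ and all $i\le n$,
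$$
qv_i+a_j+b_j-\rho_j\preceq\phi,\qquad a_j-\alpha_j\preceq\frac{\phi}{\sqrt\alpha},\qquad b_j-\beta_j\preceq e_n\alpha,\tag{7}
$$
$$
t_j-k_j\preceq d.\tag{8}
$$

Fix an exponent $M_0\ge1$ for which (7) and (8) hold. Let $\mathcal N$ be the set of $\theta\in\Theta_n$ that satisfy (7) with this exponent and have $|r_1|\le1/2$. Let $\mathcal T=\{t:|t_j-k_j|\le\Lambda^{M_0}d\text{ for all }j\}$.

For an integer $l$ put $S_j(l)=(k_j+\min(l,0),\,k_j+\max(l,0)]$. Define the deterministic response to a dating error $l$, and the associated process, by
$$
D_i^{(j)}(l)=-\operatorname{sign}(l)\,\delta_j\sum_{s\in S_j(l),\,s<i}e^{-\alpha_j(i-s)},
$$
$$
Z_{n,j}(l)=\frac1\nu\sum_{i\in\mathbb Z}\eta_iD_i^{(j)}(l)-\frac1{2\nu}\|D^{(j)}(l)\|^2 .
$$

**Lemma 5.4 (Uniform expansion).** Uniformly in $(\theta,t)\in\mathcal N\times\mathcal T$,
$$
L_n(\theta,t)=L_n(\theta,k)-\nu\sum_{j=1}^JZ_{n,j}(t_j-k_j)+o_p(1).
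$$

**Lemma 5.5 (Limit process).** For every $y>0$,
$$
\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_{|l|\ge Rd_j}Z_{n,j}(l)\ge-y\Big)=0.\tag{9}
$$
If $\lambda_j\to\lambda_j^*$ for all $j$, then the linearly interpolated processes $u\mapsto Z_{n,j}(ud_j)$ converge jointly in distribution, uniformly on compact sets, to independent processes $Z_{\lambda_j^*}$. Almost surely, each limit tends to $-\infty$ as $|u|\to\infty$ and has a unique maximizer.

*Proof of Theorems 3.2 and 3.3.* The penalty per break is $\Lambda^5$. Comparison with the true candidate gives
$$
L_n(\hat\theta,\hat k)-L_n(\theta^*,k)\le(J-\hat J)\Lambda^5 .
$$
By Lemma 5.2, $\hat J\le J$ and $\mathcal E\le\Lambda^6$. By Lemma 5.3, $\hat J=J$ and $(\hat\theta,\hat k)\in\mathcal N\times\mathcal T$. All of this holds with probability tending to one.

Now compare $(\hat\theta,\hat k)$ with $(\hat\theta,t)$ for $t\in\mathcal T$. Lemma 5.4 gives
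$$
Z_{n,j}(\hat k_j-k_j)\ge Z_{n,j}^{\max}-o_p(1),\qquad Z_{n,j}^{\max}:=\max_{|l|\le\Lambda^{M_0}d}Z_{n,j}(l)\ge0 .
$$
By (9), $\hat k_j-k_j=O_p(d_j)$. This proves Theorem 3.2.

Tight approximate maximizers of processes that converge uniformly on compact sets converge to the unique maximizer of the continuous limit [19, Theorem 3.2.2]. Applied to $\sum_jZ_{n,j}(u_jd_j)$, this proves the joint convergence in Theorem 3.3. The special cases follow from $V(y)\sim y$ at infinity, $V(y)\sim y^2/2$ at zero, and $\operatorname{argmax}_u(uN-u^2/2)=N$. ∎

*Proof of Theorem 3.5.* At the minimizer, $\max_i|r_i|\le1/2$ and $\|r\|\le\Lambda^3$. Hence $\sum_i(X_i^2/\hat h_i-\xi_i)^2\preceq1$, and $\hat\nu\overset{p}{\to}\nu$.

The minimizer under the constraint $t_j=k_j$ also has criterion at most $L_n(\theta^*,k)$, so it lies in $\mathcal N\times\mathcal T$. Since this is a product set, Lemma 5.4 shows that the free minimum is
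$$
\min_{\theta\in\mathcal N}L_n(\theta,k)-\nu\sum_{j'}Z_{n,j'}^{\max}+o_p(1).
$$
The constrained minimum is the same expression without the $j$th summand. Thus $LR_j(k_j)=Z_{n,j}^{\max}+o_p(1)$, and Lemma 5.5 gives part 1. For $\lambda=\infty$ the supremum is $N^2/2$.

The function $\Gamma_\lambda$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. For $0\le u\le u'$ it follows that
$$
\operatorname{Cov}(G_\lambda(u),G_\lambda(u'))=\tfrac12\{\Gamma_\lambda(u)+\Gamma_\lambda(u')-\Gamma_\lambda(u'-u)\}\ge\Gamma_\lambda(u).
$$
The right side is the covariance of $\mathbb B(\Gamma_\lambda(\cdot))$, which has the same variances. By Slepian's inequality [18], at fixed variances, larger covariances make the crossing of any upper boundary less likely. Hence
$$
\mathbb P\Big(\sup_{u\ge0}Z_\lambda(u)>y\Big)\le\mathbb P\Big(\sup_{u\ge0}\{\mathbb B(u)-u/2\}>y\Big)=e^{-y}.
$$
By symmetry, $\mathbb P(\sup_uZ_\lambda(u)\ge y)\le2e^{-y}$ for every $\lambda\in[0,\infty]$. Every subsequence has a further subsequence along which all the $\lambda_j$ converge, so the coverage bound follows. For $\lambda=0$ the two sides are independent, and the limiting coverage is $(1-p/2)^2$.

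If $s\in\mathcal C_j$, the minimizer under $t_j=s$ has criterion at most $L_n(\theta^*,k)+O_p(1)$, so it lies in $\mathcal N\times\mathcal T$. Lemma 5.4 then gives $Z_{n,j}(s-k_j)\ge-\log(2/p)-o_p(1)$, uniformly in $s\in\mathcal C_j$. Now (9) completes part 2.

Part 3 follows from the normal limit, because $\alpha^2/(\delta^2d_j)\asymp\lambda_j^{-1/2}\to0$. ∎

*Proof of Theorem 3.6.* Let $\sigma_1^2$ be observed along with the sample, and let $t$ be $k$ with $k_j$ replaced by $s$. Here $\nu=2$ and $\theta^*\in\mathcal N$. For $s-k_j=O(d_j)$, Lemma 5.4 gives
$$
\log\frac{d\mathbb P_s}{d\mathbb P_{k_j}}=-\tfrac12\{L_n(\theta^*,t)-L_n(\theta^*,k)\}=Z_{n,j}(s-k_j)+o_p(1).
$$

Take $s=k_j+\lceil2ud_j\rceil$ and a subsequence with $\lambda_j\to\lambda$. The log likelihood ratio converges to $N(-\Gamma/2,\Gamma)$, where $\Gamma=\Gamma_\lambda(2u)\le4u^2$ by (16) below. The events $|\check k-k_j|<ud_j$ and $|\check k-s|<ud_j$ are disjoint. So the two error probabilities sum to at least
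$$
\mathbb E_{k_j}\min(1,d\mathbb P_s/d\mathbb P_{k_j})\to2\Phi(-\sqrt\Gamma/2)\ge2\Phi(-u).
$$

If $\lambda_j\to\infty$, the log likelihood ratio at $s=k_j+\lfloor zd_j\rfloor$ equals $zN_n-z^2/2+o_p(1)$ for each $z$, with $N_n\overset{d}{\to}N(0,1)$. This is local asymptotic normality with information one. By the local asymptotic minimax theorem [19, Theorem 3.11.5], the limiting maximal risk for the loss $\mathbf 1\{|\cdot|>u\}$ is at least $\mathbb P(|N|>u)$. ∎

*Proof of Theorem 3.7.* We use the recursion (11) and the weight bounds (14) and (15) from Section 5.3. The relative error $r^{(j)}$ of $h^{(j)}$ satisfies (11) with $r_1=0$, $b(i)\equiv\beta_j$ and
$$
u_i=\rho_j-\rho(i)+(\alpha_j-\alpha(i))\eta_i .
$$
The coefficients of any two regimes differ by $O(n^{-\varepsilon}\alpha)$. So the derivation of (14) and (15) applies, with $\alpha(p)$ replaced by $\alpha_j$. The same holds for $h^{(j-1)}$.

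Put $\pi_i=\exp\{-\alpha_j\max(i-k_j,0)\}$. For $|i-k_j|\le\ell/2$ we obtain
$$
r_i^{(j)}=\frac{\delta_j}{\alpha_j}\{\pi_i+\tilde O(e_n)\},\qquad r_i^{(j-1)}=-\frac{\delta_j}{\alpha_j}\{1-\pi_i+\tilde O(e_n)\}.
$$
Therefore, when $s$ moves from $i-1$ to $i$, the criterion changes by
$$
\eta_iy_i+\frac{\delta_j^2}{2\alpha_j^2}\{1-2\pi_i+o(1)\},\qquad y_i=\frac{\sigma_i^2}{h_i^{(j-1)}}-\frac{\sigma_i^2}{h_i^{(j)}} .
$$
The $y_i$ are predictable. We may truncate them at $3|\delta_j|/\alpha_j$, which changes nothing on the event of Lemma 5.1.

Fix a small $\kappa>0$ and put $s^\pm=k_j+\lfloor(\log2\pm\kappa)/\alpha_j\rfloor$. Moving right from $s^+$ or left from $s^-$, the second term raises the criterion by at least $c_\kappa\delta^2/\alpha^2$ per step. By Doob's inequality, the probability that the first term cancels this gain at some distance in $[R,2R]$ is at most $C_\kappa\alpha^2/(\delta^2R)$. Summing over dyadic $R\ge\kappa/\alpha_j$ gives $O(\alpha^3/\delta^2)=o(1)$. Hence $|\alpha_j(\tilde k_j-k_j)-\log2|\le3\kappa$ with probability tending to one. Finally, $\alpha_jd_j\to0$. ∎

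### 5.3 Technical lemmata

We first record a covering bound of the kind commonly used for minimum contrast estimators. Lipschitz constants refer to the maximum norm of $\log\theta$. Each $h_i$ is a polynomial in $\theta$ of degree at most $n$ with nonnegative coefficients. Therefore $\log h_i$ is $n$-Lipschitz.

**Lemma 5.6.** For candidates with at most $\bar J$ breaks, let $\Delta_i(\theta,t)$ be martingale differences and let $y_i(\theta,t)$ be predictable. Suppose that
$$
|y_i|\le C,\qquad|\Delta_i|\le C(1+\xi_i+|\log\xi_i|)\,|y_i|,
$$
and that $y_i$ and $\Delta_i/(1+\xi_i)$ are $Cn$-Lipschitz. Then, with probability tending to one, for all candidates,
$$
\Big|\sum_{i=1}^n\Delta_i\Big|\le\Lambda^2(\|y\|+n^{-1}).
$$

*Proof.* By [4, Theorem 2.1], a square integrable martingale $\mathcal M$ started at zero, with quadratic variations $[\mathcal M]$ and $\langle\mathcal M\rangle$, satisfies
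$$
\mathbb P(|\mathcal M_n|\ge x,\ [\mathcal M]_n+\langle\mathcal M\rangle_n\le z)\le2e^{-x^2/(2z)}.
$$
On the event of Lemma 5.1, the two variations sum to at most $C\Lambda^2\|y\|^2$. Take $x=\Lambda^2R/4$ and $z=C\Lambda^2R^2$, so that the bound is $2e^{-c\Lambda^2}$. Apply it for all dyadic $R\in[n^{-1},n]$, all $t$, and all points of an $n^{-5}$-net of $\log\Theta_n$. There are at most $n^C$ such choices. Passing from the net to arbitrary $\theta$ changes the sum and $\|y\|$ by $O(\Lambda n^{-3})$. ∎

*Proof of Lemma 5.2.* Put $x_i=\sigma_i^2/h_i$ and $\Psi(\xi,x)=\xi(x-1)-\log x$. Then
$$
L_n(\theta,t)-L_n(\theta^*,k)=\sum_i\Psi(\xi_i,x_i)=\sum_i\{\eta_i(x_i-1)+x_i-1-\log x_i\}.\tag{10}
$$
Choose $x^*\ge2$ with $x^*-1-\log x^*\ge1+\mathbb E|\log\xi_0|$. Let $\tilde\Psi(\xi,x)=\Psi(\xi,x)$ for $x\le x^*$, and $\tilde\Psi(\xi,x)=\min_{x^*\le z\le x}\Psi(\xi,z)$ otherwise. Then $\tilde\Psi\le\Psi$, and $\tilde\Psi$ is $C(1+\xi)$-Lipschitz in $\log x$. For $x>x^*$,
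$$
\Psi(\xi,x^*)-|\log\xi|\le\tilde\Psi(\xi,x)\le\Psi(\xi,x^*).
$$
Let $\mu(x)=\mathbb E\tilde\Psi(\xi_0,x)$ and $y_i=\min(1,|r_i|)$. We have $\mu(x)=x-1-\log x$ for $x\le x^*$ and $\mu(x)\ge1$ otherwise. Hence $\mu(x_i)\ge cy_i^2$.

The differences $\Delta_i=\tilde\Psi(\xi_i,x_i)-\mu(x_i)$ satisfy the conditions of Lemma 5.6. So (10) is at least $c\mathcal E-\Lambda^2(\sqrt{\mathcal E}+1)$, which proves the claim. ∎

*Proof of Lemma 5.3.* The argument is deterministic on the event of Lemma 5.1. Subtracting the true recursion from the fitted one gives
$$
A_ir_{i+1}=b(i)r_i+u_i,\qquad u_i=qv_i+\{a(i)+b(i)-\rho(i)\}+\{a(i)-\alpha(i)\}\eta_i .\tag{11}
$$
Thus $u_i=r_{i+1}-r_i+(A_i-1)r_{i+1}+(1-b(i))r_i$. Averaging over $m$ steps, we get
$$
|\bar u_i|\le C\Lambda B\Big(|r_i|+|r_{i+m}|+\frac1m\sum_{s=i}^{i+m}|r_s|\Big),\qquad B=\alpha+\max_{i\le s<i+m}|1-b(s)|.\tag{12}
$$

Let $I$ be an interval with $|I|\ge c\ell$ on which the true coefficients equal $(\alpha_j,\beta_j)$ and the candidate's equal some $(a,b)$. For averages within $I$,
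$$
\bar u_i=q\bar v_i+\tilde\rho+\tilde a\,\bar\eta_i,\qquad\tilde\rho=a+b-\rho_j,\quad\tilde a=a-\alpha_j,\quad B=\alpha+|1-b| .
$$
At most $\Lambda^6$ indices have $|r_s|>1$. They affect only $O(m\Lambda^6)=o(|I|)$ of the averages. For the other averages, the squares of the bracket in (12) sum to at most $C\Lambda^6$. Therefore
$$
\bar u_i\preceq B|I|^{-1/2}\quad\text{for all but }o(|I|)\text{ indices }i\in I.\tag{13}
$$

*Step 1: the intercept.* The interval $[1,k_1]$ contains such an $I$ with $|I|\ge cn$. Choose a typical $i$ with $[i,i+T+2m]\subset I$ such that (13) holds at $i$, $i+m$ and $i+T$. Put $Q=|q|\alpha\sqrt{\bar g}$. The differences $\bar u_{i+m}-\bar u_i$ and $\bar u_{i+T}-\bar u_i$, together with $\bar\eta_s\preceq\sqrt\alpha$, give
$$
|\tilde a|\sqrt\alpha\preceq B/\sqrt n+e_nQ,\qquad Q\preceq B/\sqrt n+|\tilde a|\sqrt\alpha .
$$
Hence $Q+|\tilde a|\sqrt\alpha\preceq B/\sqrt n$. From $\bar u_i$ itself and $\alpha\sqrt n\ge1/K$, we get $\tilde\rho\preceq B/\sqrt n+|q|\bar g\preceq B\sqrt{\bar g}$.

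So $|b-\beta_0|\le|\tilde a|+|\tilde\rho|=o(B)$. Since $B\le C\alpha+|b-\beta_0|$, we conclude that $B\le C\alpha$ and $q\preceq(n\bar g)^{-1/2}$. By Lemma 5.1, for all $s,s'\le n$,
$$
q(v_s-v_{s'})\preceq\phi,\qquad qv_s\preceq e_n\alpha .
$$

*Step 2: the other coefficients.* Let $I$ be as above, with $|I|\ge\ell/4$ and within distance $\ell$ of one of $k_0,\dots,k_J$. Choose a typical $i$ with $[i,i+2m]\subset I$ such that (13) holds at $i$ and $i+m$. Using first the difference of the two averages and then $\bar u_i$, we find
$$
|\tilde a|\sqrt\alpha\preceq B/\sqrt\ell+\phi\preceq B\phi/\alpha,\qquad qv_s+\tilde\rho\preceq B\phi/\alpha\quad(s\le n).
$$
By (1), $|b-\beta_j|\le|\tilde a|+|qv_1+\tilde\rho|+|q|v_1\preceq e_nB$. Again $B\le C\alpha$. So $(a,b)$ satisfies the three bounds (7) for regime $j$.

*Step 3: the number of breaks.* Suppose that no candidate date lies within $\ell/3$ of some $k_j$ with $j\ge1$. Step 2 then applies on both sides of $k_j$ with the same $(a,b)$. It gives $\delta_j\preceq\phi$, contrary to (1). Hence $J'=J$ and $|t_j-k_j|\le\ell/3$. Step 2 on $(k_j+\ell/3,k_j+2\ell/3]$ now proves (7) for $j=0,\dots,J$.

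*Step 4: the dates.* We now have $u_i\preceq\alpha$ and $|1-b(i)|\le C\alpha$ for all $i$. By (11), $\min(1,|r_i|)$ changes by $\tilde O(\alpha)$ per step. If it ever reached $1/2$, it would exceed $1/4$ at so many indices that $1/\alpha\preceq\mathcal E$, which is false. Thus $\max_i|r_i|\le1/2$, and (12) gives $\sum_{i\le n-m}\bar u_i^2\preceq\alpha^2$.

Let $l=|t_j-k_j|\ge1$ and $S=S_j(t_j-k_j)$. At least $\max(l,m)/2$ of the windows $[i,i+m)$ contain $N\ge\min(l,m)/2$ points of $S$. For one of them, $\bar u_i\preceq\alpha\max(l,m)^{-1/2}$. On the other hand, (7) and (11) give
$$
m\bar u_i=\pm\delta_jN+\tilde O(\delta\sqrt N+\phi/\alpha).
$$
The term $\tilde O(\delta\sqrt N)$ is at most $\delta N/2+\tilde O(\delta)$. Hence
$$
\delta\min(l,m)\preceq\max(l,m)^{-1/2}+\delta+\phi/\alpha .
$$
If $l\ge m$, the last two terms are $O(e_n\delta m)$ and can be absorbed, so $l\preceq\alpha^2/\delta^2$. If $l<m$, the right side is $O(\sqrt\alpha)$, so $l\preceq\sqrt\alpha/\delta$. This proves (8). ∎

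*Proof of Lemma 5.4.* We work on the event of Lemma 5.1. Let $(\theta,t)\in\mathcal N\times\mathcal T$, $l_j=t_j-k_j$, $S_j=S_j(l_j)$ and $H=\lceil\Lambda/\alpha\rceil$. We call a term *negligible* if it is $O(n^Ce^{-c\Lambda})$.

*Step 1: the weights of the recursion.* In the solution of (11), the input $u_s$ enters $r_i$, for $s<i$, with weight
$$
W(s,i)=\frac1{b(s)}\prod_{p=s}^{i-1}\frac{b(p)}{A_p}.
$$
We have
$$
\log\{b(p)/A_p\}=-\alpha(p)+\{b(p)-\beta(p)\}-v_p-\alpha(p)\eta_p+\tilde O(\alpha^2).
$$
Over at most $H$ consecutive indices, the last four terms sum to $\tilde O(e_n+\delta\ell_0+\bar g/\alpha+\sqrt\alpha)=\tilde O(e_n)$. The term $\delta\ell_0$ accounts for the indices in the sets $S_j$. Hence
$$
W(s,i)=\exp\Big\{-\sum_{p=s}^{i-1}\alpha(p)\Big\}\{1+\tilde O(e_n)\},\qquad0<i-s\le H.\tag{14}
$$
Multiplying over blocks of length $H$ shows that $W(s,i)$ is negligible for $i-s\ge H$.

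Also $W(s,i)/W(s+1,i)=b(s+1)/A_s=1+\tilde O(\alpha)$, so the total variation of $s\mapsto W(s,i)$ is $\tilde O(1)$. Summation by parts gives, for every interval $S\subset[1,i)$,
$$
\sum_{s\in S}W(s,i)\preceq\min(|S|,1/\alpha),\qquad\sum_{s\in S}W(s,i)\eta_s\preceq\min(|S|,1/\alpha)^{1/2}.\tag{15}
$$

*Step 2: the parameter error is small near the breaks.* Let
$$
I_j=[k_j-\Lambda^{M_0}d,\ k_j+\Lambda^{M_0}d+H].
$$
Then $|I_j|\preceq\ell_1$. By (2) and (A4), these intervals are disjoint and lie in $(H+1,n)$.

Let $r_i^\circ$ and $x_i^\circ$ belong to the candidate $(\theta,k)$. By (7), (11) and (15), $r_i^\circ\preceq\phi/\alpha$ for $i>H+1$. By (1) and (2),
$$
\|r^\circ\|_{I_j}\preceq\phi\sqrt{\ell_1}/\alpha\preceq e_n .
$$

*Step 3: the effect of the dating error.* The difference $z_i=r_i-r_i^\circ$ satisfies $z_1=0$ and $A_iz_{i+1}=b(i)z_i+u_i'$. Here $u_i'=0$ outside the sets $S_j$, and on $S_j$
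$$
u_i'=-\operatorname{sign}(l_j)\big\{(a_j+b_j-a_{j-1}-b_{j-1})+(a_j-a_{j-1})\eta_i+(b_j-b_{j-1})r_i^\circ\big\}.
$$
By (7), the first bracket equals $\delta_j+\tilde O(\phi)$. The other two coefficients are $\tilde O(\delta+\phi/\sqrt\alpha)$. For $s\in S_j$, the sum in (14) equals $\alpha_j(i-s)+\tilde O(\delta\ell_0)$.

Write $D=D^{(j)}(l_j)$. For $i\in I_j$, (14) and (15) give
$$
z_i-D_i\preceq e_n\delta\ell_0+\Big(\delta+\frac\phi{\sqrt\alpha}\Big)\Big(\sqrt{\ell_0}+\frac{\ell_0\phi}\alpha\Big)\preceq e_n\delta\ell_0 ,
$$
where the last step uses (1) and (2). Also $D_i\preceq\delta\ell_0$. With (2) and Step 2 we get
$$
\|r-D\|_{I_j}\preceq e_n,\qquad\|D\|\preceq1,\qquad\max_i|D_i|\preceq\sqrt\alpha .
$$
Before $I_1$ we have $z_i=0$. At the other indices outside the intervals $I_j$, $z_i$ is negligible and $r_i^\circ=o(1)$. So these indices contribute $o(1)$ to $L_n(\theta,t)-L_n(\theta,k)$.

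*Step 4: the criterion.* On $I_j$ we have $x_i-1=-r_i+O(r_i^2)$. Hence $\|x-1+D\|_{I_j}\preceq e_n$ and $\|x^\circ-1\|_{I_j}\preceq e_n$. By (10) and a Taylor expansion, the contribution of $I_j$ to $L_n(\theta,t)-L_n(\theta,k)$ is
$$
-\sum_{i\in I_j}\eta_iD_i+\tfrac12\|D\|_{I_j}^2+\sum_i\eta_iy_i+\tilde O(e_n),
$$
where
$$
y_i=\{\min(x_i,2)-\min(x_i^\circ,2)+D_i\}\,\mathbf 1\{i\in I_j\}.
$$
On all of $\Theta_n\times\mathcal T$, the weights $y_i$ are predictable, bounded and $Cn$-Lipschitz. On $\mathcal N\times\mathcal T$ they satisfy $\|y\|\preceq e_n$. Lemma 5.6 therefore gives $\sum_i\eta_iy_i\preceq e_n$, uniformly on this set.

Finally, $D_i=0$ before $I_j$, and $\sum_{i>\max I_j}\sup_{t\in\mathcal T}|D_i|$ is negligible. So the first two terms equal $-\nu Z_{n,j}(l_j)+o_p(1)$, uniformly in $t\in\mathcal T$. ∎

*Proof of Lemma 5.5.* Let $G(l)=\nu^{-1}\sum_i\eta_iD_i^{(j)}(l)$, so that $Z_{n,j}=G-\frac12\operatorname{Var}G$. The increments of $G$ are a constant multiple of the stationary sequence $\sum_{i>s}e^{-\alpha_j(i-s)}\eta_i$. Uniformly in $l$ and $l'$,
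$$
\operatorname{Var}\{G(l'+l)-G(l')\}=\frac{\delta_j^2}{\nu(e^{2\alpha_j}-1)}\sum_{s,s'=1}^{|l|}e^{-\alpha_j|s-s'|}=\{1+O(\alpha)\}\,\Gamma_{\lambda_j}(l/d_j).
$$
The function $V(y)/y$ is increasing, and $V(y)/y^2=\int_0^1(1-s)e^{-ys}ds$ is decreasing. Hence
$$
R\,\Gamma_\lambda(u)\le\Gamma_\lambda(Ru)\le R^2\,\Gamma_\lambda(u)\quad(R\ge1),\qquad\Gamma_\lambda(1)=1.\tag{16}
$$

For $l=O(d_j)$ the weights $D_i^{(j)}(l)$ are $O(\sqrt\alpha)$. By (A4), the covariances between different breaks tend to zero. Lindeberg's theorem now gives convergence of the finite-dimensional distributions, with independent limits.

The fourth moment of a linear form in the $\eta_i$ is at most $C$ times its squared variance. By (16), for $|l-l'|\le Rd_j$,
$$
\mathbb E|G(l)-G(l')|^4\le C\,\Gamma_{\lambda_j}(R)^2\Big(\frac{l-l'}{Rd_j}\Big)^2 .
$$
Kolmogorov's chaining argument yields tightness on compact sets, and also
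$$
\mathbb E\max_{|l|\le Rd_j}|G(l)|^4\le C\,\Gamma_{\lambda_j}(R)^2,\qquad R\ge1 .
$$
For $R\ge\max(1,8y)$ it follows that
$$
\mathbb P\Big(\max_{Rd_j\le|l|\le2Rd_j}Z_{n,j}(l)\ge-y\Big)\le\frac{C\,\Gamma_{\lambda_j}(2R)^2}{\Gamma_{\lambda_j}(R)^4}\le\frac C{R^2}.
$$
Summation over dyadic $R$ proves (9).

The same bound holds for $Z_\lambda$, which therefore tends to $-\infty$ almost surely. A continuous Gaussian process on $\mathbb R$ whose increments have nonzero variance has almost surely at most one maximizer [11, Lemma 2.6]. ∎

## References

[1] Amiri, A. and Dachian, S. (2021). On smooth change-point location estimation for Poisson processes. *Stat. Inference Stoch. Process.* 24, 499–524.

[2] Bai, J. (1997). Estimation of a change point in multiple regression models. *Rev. Econ. Stat.* 79, 551–563.

[3] Bardet, J.-M., Kengne, W. and Wintenberger, O. (2012). Multiple breaks detection in general causal time series using penalized quasi-likelihood. *Electron. J. Stat.* 6, 435–477.

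[4] Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 1848–1869.

[5] Berkes, I., Horváth, L. and Kokoszka, P. (2005). Near-integrated GARCH sequences. *Ann. Appl. Probab.* 15, 890–913.

[6] Boysen, L., Bruns, S. and Munk, A. (2009). Jump estimation in inverse regression. *Electron. J. Stat.* 3, 1322–1359.

[7] Eo, Y. and Morley, J. (2015). Likelihood-ratio-based confidence sets for the timing of structural breaks. *Quant. Econ.* 6, 463–497.

[8] Francq, C. and Zakoïan, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. *Econometrica* 80, 821–861.

[9] Hinkley, D. V. (1969). Inference about the intersection in two-phase regression. *Biometrika* 56, 495–504.

[10] Horváth, L., Trapani, L. and Wang, S. (2024). Sequential monitoring for explosive volatility regimes. arXiv:2404.17885.

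[11] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

[12] Kurozumi, E. and Skrobotov, A. (2021). On the asymptotic behavior of bubble date estimators. arXiv:2110.04500.

[13] Ling, S. (2016). Estimation of change-points in linear and nonlinear time series models. *Econometric Theory* 32, 402–430.

[14] Nelson, D. B. (1990). ARCH models as diffusion approximations. *J. Econometrics* 45, 7–38.

[15] Phillips, P. C. B., Wu, Y. and Yu, J. (2011). Explosive behavior in the 1990s Nasdaq: when did exuberance escalate asset values? *Internat. Econom. Rev.* 52, 201–226.

[16] Richter, S., Wang, W. and Wu, W. B. (2018). A supreme test for periodic explosive GARCH. arXiv:1812.03475. Revised as: Testing for parameter change epochs in GARCH time series. *Econom. J.* 26 (2023), 467–491.

[17] Siegmund, D. (1988). Confidence sets in change-point problems. *Internat. Statist. Rev.* 56, 31–48.

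[18] Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501.

[19] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[20] Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. *Ann. Statist.* 15, 1321–1328.
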